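# Sparsity-Constrained Linear Quadratic Regulation Problem: Which Plants Admit a Uniform Greedy Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy selection of actuation times in finite-horizon linear quadratic regulation. The guarantee of Nishida and Okano for this problem depends on the horizon, the weights, and the initial state, and we determine when this dependence can be removed. We fix a plant $(A,B)$ of order $n$ with $A$ invertible, and let the weights be arbitrary time-varying multiples of fixed positive definite matrices. We prove that a greedy algorithm with some fixed batch size secures a constant fraction of the optimal cost reduction if and only if $A$ is diagonalizable on the reachable subspace. Batches of size $2^{2^n-1}$ then suffice, and for even $n$ some such plants need size $2^{n-1}$. When $B$ is invertible, the least sufficient batch size is $1$, $2$, or $\infty$, and we characterize each case.

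## I. Introduction

An actuator that is used only occasionally saves energy and communication. This has motivated maximum hands-off control [2] and optimal control with a limited number of actions [3], [4]. Nishida and Okano [1] have considered the linear quadratic regulation (LQR) problem with at most $d$ actuation times, chosen greedily. They bound the approximation ratio through the submodularity ratio [6] and the curvature [7].

For monotone submodular functions, the greedy algorithm attains the factor $1-e^{-1}$ on every instance [5]. In contrast, the bound in [1] and the related bounds in [6], [8] depend on the instance and can be arbitrarily small for one fixed plant. It is not clear from these bounds whether the analysis or the algorithm is at fault. The negative results we know of concern specially constructed data [11] or plants of growing order [12], [13]. Batch versions of the greedy algorithm have also been analyzed [9], [10], under submodularity or in terms of instance-dependent parameters.

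This paper asks which plants admit a guarantee that is uniform in the horizon, the budget, the initial state, and the weights. We assume that $A$ is invertible and that $Q_k=q_kQ$, $R_k=r_kR$ with fixed $Q,R\succ0$. The algorithm adds $\ell$ times per step, and $\ell=1$ is the algorithm of [1]. Our results are as follows.

1. Some $\ell$ gives a uniform guarantee if and only if $A$ is diagonalizable on the reachable subspace. The guarantee then depends only on $n$ and the conditioning of the eigenvectors (Theorem 1).
2. For invertible $B$, the choice $\ell=2$ works whenever any $\ell$ does. The choice $\ell=1$ works exactly when, in addition, modes of different moduli are $Q$-orthogonal (Theorem 2).
3. With a single input, the necessary batch size can be exponential in $n$ (Theorem 3).

The negative results use strongly time-varying $q_k$ and $r_k$, which the formulation in [1] permits.

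Our main tool is a decomposition of an arbitrary input into inputs with boundedly many nonzero values. It is related to the finiteness principles for Lipschitz selection [14]. We borrow the induction over ordered labels from Fefferman [15] and the idea of merging pairs from Shvartsman [16].

Section II formulates the problem, and Section III gives two criteria for the batch greedy algorithm. Section IV proves the decomposition, and Section V presents the main results. Section VI discusses examples, and Section VII concludes the paper.

**Notation:** We write $[n]=\{1,\dots,n\}$, $|x|_M=(x^\top Mx)^{1/2}$, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms. The $j$th unit vector is $e_j$. The support of an input $u=(u_0,\dots,u_{N-1})$ is $\{k:u_k\ne0\}$. Diagonalizability is over $\mathbb C$.

## II. Problem formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.$$
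A *system* is a tuple $\Sigma=(A,B,Q,R)$ with $A$ invertible, $B\neq0$, and $Q,R\succ0$. An *instance* of $\Sigma$ consists of a horizon $N$, a budget $d\le N$, an initial state $x_0$, and weights $Q_k=q_kQ$, $R_k=r_kR$ with $q_k\ge0$, $r_k>0$.

For $S\subseteq\mathcal T=\{0,\dots,N-1\}$, let $J(S)$ be the minimum of
$$\sum_{k=0}^N|x_k|_{Q_k}^2+\sum_{k=0}^{N-1}|u_k|_{R_k}^2$$
over inputs supported in $S$. As in [1], we maximize $f(S)=J(\emptyset)-J(S)$ subject to $|S|\le d$. Let $S^*$ be an optimal set.

Let $\delta_k(u)$ be the state produced by $u$ from the zero initial state, and define
$$b(u)=-\sum_{k=1}^N(A^kx_0)^\top Q_k\delta_k(u),\qquad \|u\|^2=\sum_{k=1}^N|\delta_k(u)|_{Q_k}^2+\sum_{k=0}^{N-1}|u_k|_{R_k}^2 .$$
The norm $\|\cdot\|$ comes from an inner product $\langle\cdot,\cdot\rangle$. The cost of $u$ is $J(\emptyset)-2b(u)+\|u\|^2$. Hence, over inputs supported in $S$,
$$f(S)=\max_u\,\bigl(2b(u)-\|u\|^2\bigr)=\sup_{u\neq0}\frac{b(u)^2}{\|u\|^2}.\tag{1}$$
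The optimal input $u^S$ satisfies
$$b(u^S)=\|u^S\|^2=f(S)\le J(\emptyset).\tag{2}$$

*Remark 1:* Replacing $A$ by $A/\sigma$ with $\sigma>0$ does not change the family of functions $f$. To see this, substitute $x_k=\sigma^k\tilde x_k$ and $u_k=\sigma^{k+1}\tilde u_k$, and absorb the factors into $q_k$ and $r_k$.

## III. Batch greedy algorithm and uniform guarantees

In this section, we define the algorithm and give one criterion for its success and one for its failure.

**Algorithm 1** (batch size $\ell$). Start with $S=\emptyset$. While $|S|<d$, add a set $\Omega\subseteq\mathcal T\setminus S$ of size $\min\{\ell,d-|S|\}$ that maximizes $f(S\cup\Omega)$. Output $S^g=S$.

The algorithm is exact when $d\le\ell$.

**Definition 1.** The *uniform guarantee* $\rho_\ell(\Sigma)$ is the infimum of $f(S^g)/f(S^*)$ over all instances of $\Sigma$ with $f(S^*)>0$ and all ways of breaking ties. The *critical batch size* $\ell^*(\Sigma)$ is the least $\ell$ with $\rho_\ell(\Sigma)>0$, or $\infty$ if there is none.

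The first criterion is a standard argument from greedy approximation [17].

**Lemma 1.** Let $d\ge\ell$. Suppose that a nonzero input $v$ is a finite sum of inputs $v^\alpha$, each supported on at most $\ell$ times, with $\sum_\alpha\|v^\alpha\|\le\Lambda\sqrt d\,\|v\|$. Then
$$f(S^g)\ge\frac{1}{(1+\Lambda\sqrt{2\ell})^2}\,\frac{b(v)^2}{\|v\|^2}.$$

*Proof:* Normalize $\|v\|=1$ and $b(v)\ge0$. We may assume $b(v)>\sqrt{f(S^g)}$. Consider a step that adds $\ell$ times to $S$ and gains $g$, and put $b_S(u)=b(u)-\langle u^S,u\rangle$.

Inserting $u^S+tv^\alpha$ in (1) and optimizing over $t$ gives $|b_S(v^\alpha)|\le\sqrt g\,\|v^\alpha\|$. Therefore
$$b(v)-\sqrt{f(S^g)}\le b_S(v)\le\Lambda\sqrt{gd}.$$
There are $\lfloor d/\ell\rfloor\ge d/(2\ell)$ such steps. Adding their gains yields $2\ell\Lambda^2f(S^g)\ge(b(v)-\sqrt{f(S^g)})^2$, which implies the claim. ∎

**Lemma 2.** Fix $\ell$ and $M$. Suppose that for every $\varepsilon>0$ some instance of $\Sigma$ has a set $O$ with $|O|\le M$ and
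$$f(\Omega)<\varepsilon f(O)\quad\text{for all }\Omega\subseteq O\text{ with }|\Omega|\le\ell.\tag{3}$$
Then, for each fixed $d\ge M$, the ratio $f(S^g)/f(S^*)$ can be arbitrarily small. In particular, $\rho_\ell(\Sigma)=0$.

*Proof:* As $r_k\to\infty$ for $k\notin O$, we have $f(\Omega)\to f(\Omega\cap O)$. Thus we may assume (3) for all $\Omega\subseteq\mathcal T$ with $|\Omega|\le\ell$. Perturb $x_0$ slightly so that
$$g_k=B^\top(A^{d-1-k})^\top Qx_0\ne0,\qquad 0\le k<d,$$
and scale it so that $f(O)=1$.

Now delay the instance by $d$ steps and start it from $A^{-d}x_0$. Set $q_d=\kappa$, and for $k<d$ set $q_k=0$ and $r_k=\kappa^2|g_k|_{R^{-1}}^2/\varepsilon$. Substitute $u_k=\hat u_k/\kappa$ for $k<d$. As $\kappa\to\infty$, the coefficients of $2b(u)-\|u\|^2$ converge to those of the original objective plus
$$\sum_{k<d}\Bigl(-2g_k^\top\hat u_k-\varepsilon^{-1}|g_k|_{R^{-1}}^2|\hat u_k|_R^2\Bigr).$$
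The limit is strictly concave, so the maxima converge. In the limit, each new time contributes exactly $\varepsilon$, independently of the other choices.

Any batch of old times contributes less than $\varepsilon$. Hence, for large $\kappa$, the algorithm selects only new times, and $f(S^g)\to d\varepsilon$. On the other hand, $f(S^*)\ge1$. ∎

## IV. Decomposition of a control input into sparse inputs

We now construct the decomposition required by Lemma 1. Let $D=\operatorname{diag}\{a_1,\dots,a_n\}$ with $0<a_1\le\dots\le a_n$. Let the matrices $B_k$ and $R_k\succ0$ and the numbers $c_1,\dots,c_N\ge0$ be arbitrary. Define
$$\xi_{k+1}=D\xi_k+B_ku_k,\quad\xi_0=0,\qquad E(u)=\sum_k|u_k|_{R_k}+\sum_{l=1}^Nc_l|\xi_l(u)|_1 .$$

**Proposition 1.** Let $\ell_n=2^{2^n-1}$.

(a) Every input $v$ is a finite sum of inputs $v^\alpha$, each supported on at most $\ell_n$ times of the support of $v$, such that $\sum_\alpha E(v^\alpha)\le C E(v)$. The constant $C$ depends only on $n$.

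(b) Suppose that each $B_k$ is invertible and that there are $p_k,\kappa>0$ with $|u|_{R_k}\le p_k|B_ku|_1\le\kappa|u|_{R_k}$ for all $k$ and $u\in\mathbb R^n$. Then (a) holds with $2$ in place of $\ell_n$, and $C$ depends only on $n$ and $\kappa$.

*Remark 2:* When all $a_i$ are equal, (a) is essentially dual to a Lipschitz selection problem on a line, for which a finiteness principle is known [14]. For unequal $a_i$, each coordinate measures the distance between two times by a different metric. Lemma 4 below deals with this difficulty.

Before the proof, we introduce some terms and three lemmas. Fix $v$. All inputs in this section are supported in the support of $v$. For real $t\in[1,N+1]$ and $w\in\mathbb R^n$, let
$$E(u;t,w)=\sum_k|u_k|_{R_k}+\sum_{l=1}^Nc_l\bigl|\xi_l(u)-\mathbf 1_{l\ge t}D^{l-t}w\bigr|_1 .$$
This is the cost of using $u$ to imitate a state jump $w$ at time $t$. It is a seminorm in the pair $(u,w)$, and $E(u;t,0)=E(u)$.

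**Definition 2.** A *frame* at time $t$ with nonempty *label* $G\subseteq[n]$, *price* $p$, and *bound* $K\ge1$ is a family of pairs $(u^j,w^j)$, $j\in G$, such that

- $w^j_j=1$, and $w^j_i=0$ for $i\in G\setminus\{j\}$;
- $|w^j|_\infty\le K$ and $E(u^j;t,w^j)\le p$.

We set $u^j=0$ for $j\notin G$. The support of the frame is the union of the supports of its inputs.

**Definition 3.** An *expansion* of an input writes it as a finite sum of terms of two kinds:

- an *atom*, which is any input $u$ and is charged $E(u)$;
- a combination $\sum_{j\in G}\theta_ju^j$ of the inputs of a frame, which is charged $p|\theta|_1$.

Its *charge* is the sum of these charges. Its *size* is the largest cardinality of the support of one of its atoms or frames.

We order the subsets of $[n]$ by the value of $\sum_{j\in G}2^j$, and write $G_{\ge k}=G\cap\{k,\dots,n\}$. Then
$$G\ge I\ \Rightarrow\ G_{\ge k}\ge I_{\ge k},\qquad\quad G_{\ge k}>I_{\ge k}\ \Rightarrow\ G_{\ge k}>I.\tag{4}$$
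We will eliminate the labels in increasing order until only atoms remain. In Lemmas 3–5, $C$ denotes constants depending only on $n$ and $K$.

**Lemma 3.** Let $(u^j,w^j)_{j\in G}$ be a frame at time $t$ with price $p$ and bound $K$. Let $E(u;t,w)\le p'$ and $|w|_\infty\le K$. Then $\tilde u=u-\sum_{j\in G}w_ju^j$ has an expansion with one term and charge at most $C(p+p')$. This term is an atom or comes from a frame of bound $2K$ whose label strictly contains $G$. All inputs used are combinations of $u$ and the $u^j$.

*Proof:* The vector $\tilde w=w-\sum_{j\in G}w_jw^j$ vanishes on $G$ and satisfies $|\tilde w|_\infty\le C$. Moreover, $E(\tilde u;t,\tilde w)\le\tilde p:=p'+nKp$. If $\tilde w=0$, take $\tilde u$ as an atom.

Otherwise, let $\eta=\tilde w_i$ be an entry of largest modulus. The pair $(\tilde u,\tilde w)/\eta$ and the pairs $(u^j,w^j)-w^j_i(\tilde u,\tilde w)/\eta$ form a frame. It has label $G\cup\{i\}$, bound $2K$, and price $p+K\tilde p/|\eta|$. Since $\tilde u$ is $\eta$ times one of its inputs, the charge is $|\eta|p+K\tilde p$. ∎

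**Lemma 4.** Let $(u^j,w^j)_{j\in G}$ be a frame at time $t$ with price $p$, bound $K$, and $G\subseteq\{k,\dots,n\}$. Let $t\le t'\le N+1$ and
$$\pi(\tau)=a_k^{t-\tau}p+\sum_{t\le l<\tau}c_la_k^{l-\tau}.$$
There is a frame at time $t'$ with price $C\pi(t')$ and label $\tilde G$ such that one of the following holds.

(i) $\tilde G=G$, and the frame consists of the pairs $a_j^{t-t'}(u^j,D^{t'-t}w^j)$.

(ii) $\tilde G>G$. In addition, at some time $\tau\in[t,t']$ there is a frame with label greater than $G$ and price $C\pi(\tau)$, such that each $a_j^{t-\tau}u^j$ is a combination of its inputs with coefficients bounded by $C$.

These frames have bound $C$, labels contained in $\{k,\dots,n\}$, and inputs in the span of the $u^j$.

*Proof:* Put $(u^j(\tau),w^j(\tau))=a_j^{t-\tau}(u^j,D^{\tau-t}w^j)$. The entries of $w^j(\tau)$ indexed by $G$ do not depend on $\tau$. As long as all entries have modulus at most $2K$ on $[t,\tau]$, the triangle inequality and $a_j\ge a_k$ give
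$$E(u^j(\tau);\tau,w^j(\tau))\le a_j^{t-\tau}p+\sum_{t\le l<\tau}c_la_j^{l-\tau}|w^j(l)|_1\le2nK\pi(\tau).$$
If no entry reaches modulus $2K$ by time $t'$, then (i) holds.

Otherwise, let $\tau$ be the first time at which some $|w^j_i(\tau)|$ equals $2K$. This entry has grown, so $a_i>a_j$, $i>j$, and $i\notin G$. Divide the $j$th pair by $w^j_i(\tau)$, and subtract multiples of it from the other pairs to clear their $i$th entries. This gives a frame at time $\tau$ with label $(G\setminus\{j\})\cup\{i\}>G$, bound $4K$, and price $4nK\pi(\tau)$. The previous inputs are combinations of its inputs with coefficients bounded by $2K$.

Repeat the procedure from the new frame. Each exchange increases the sum of the elements of the label, so there are at most $n^2$ exchanges. The prices remain bounded by $C\pi$, because
$$\pi(\tau')=a_k^{\tau-\tau'}\pi(\tau)+\sum_{\tau\le l<\tau'}c_la_k^{l-\tau'}\qquad(\tau\le\tau').$$
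This proves (ii). ∎

**Lemma 5.** Let $I\subseteq[n]$ be nonempty. Suppose that $v$ has an expansion of size at most $s$ and charge $W$, whose frames have bound $K$ and labels $\ge I$. Then $v$ has an expansion of size at most $2s$ and charge at most $C(W+E(v))$, whose frames have bound $C$ and labels $>I$.

*Proof:* We keep the atoms and rewrite the other terms in two steps.

*Step 1: Pairing the frames.* Number the frame terms $\beta=1,\dots,P$ in order of their times $t_\beta$. Append a last frame at time $N+1$ with label $[n]$, pairs $(0,e_j)$, and price $0$. Let $m^\beta=\sum_j\theta^\beta_jw^{\beta,j}$. Then $m^\beta_i=\theta^\beta_i$ whenever $i$ belongs to the label of $\beta$. By the triangle inequality,
$$\sum_lc_l\Bigl|\sum_{t_\beta\le l}D^{l-t_\beta}m^\beta\Bigr|_1\le E(v)+W.\tag{5}$$

Fix a coordinate $i$. Put $\sigma_\beta=\sum_{\gamma\le\beta}a_i^{-t_\gamma}m_i^\gamma$ for $1\le\beta\le P$, and $\sigma_0=\sigma_{P+1}=0$. Decompose the level sets of the positive and negative parts of $\sigma$ into maximal intervals. This writes $\sigma$ as a finite sum $\sum_e\varphi_e\mathbf 1_{[\beta_e,\beta'_e)}$, with no cancellation in either the values or the increments. Summation by parts gives
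$$\sum_{\beta\le P} m^\beta_iu^{\beta,i}=\sum_e\varphi_e\bigl(a_i^{t}u^{\beta_e,i}-a_i^{t'}u^{\beta'_e,i}\bigr),\tag{6}$$
where $t\le t'$ are the times of the frames $\beta_e$ and $\beta'_e$.

Let $p,p'$ be the prices of these frames. The absence of cancellation and (5) yield
$$\sum_e|\varphi_e|\Bigl(pa_i^t+\sum_{t\le l<t'}c_la_i^l+p'a_i^{t'}\Bigr)\le KW+E(v)+W.\tag{7}$$
The left-hand sides of (6), summed over $i$, equal the sum of the frame terms. It therefore suffices to expand each summand on the right at a charge at most $C$ times the corresponding summand in (7).

*Step 2: Expanding one pair.* Denote the two frames by $(u^j,w^j)_{j\in G}$ and $(\hat u^j,\hat w^j)_{j\in G'}$. Let $\Delta=t'-t$ and
$$L_k=p+\sum_{t\le l<t'}c_la_k^{l-t}+p'a_k^\Delta .$$
Call an input *$k$-good* if it has an expansion of charge at most $CL_k$, supported within the supports of the two frames, whose frames have bound $C$ and labels $>I$. Since $L_k$ is nondecreasing in $k$, a $k$-good input is $i$-good for $k\le i$. We must show that $z=u^i-a_i^\Delta\hat u^i$ is $i$-good.

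Call $k$ *promoted* if $G_{\ge k}\ne\emptyset$ and Lemma 4, applied to the pairs indexed by $G_{\ge k}$, gives $\tilde G>I$. By (4),
$$G_{\ge k}\ne I_{\ge k}\ \Rightarrow\ k\text{ is promoted}.\tag{8}$$
We also have
$$G'>I\ \text{ or }\ k\text{ is promoted}\ \Rightarrow\ a_k^\Delta\hat u^k\text{ is }k\text{-good}.\tag{9}$$
This is immediate if $G'>I$ or $k\notin G'$. Otherwise, apply Lemma 3 to $(\hat u^k,\hat w^k)$ and the frame with label $\tilde G$. Both the subtracted combination and the remainder have charge at most $C(\pi(t')+p')=Ca_k^{-\Delta}L_k$, which proves (9).

*Case 1: $i$ is promoted.* By (9), only $u^i$ needs attention. It is $i$-good if $G>I$ or $i\notin G$. If $i\in G=I$, then $G_{\ge i}\le I$, so alternative (ii) of Lemma 4 holds. It expresses $u^i$ at charge $Ca_i^{\tau-t}\pi(\tau)\le CL_i$ in a frame whose label exceeds $I$ by (4).

*Case 2: $i$ is not promoted and $i\notin I$.* By (8), $G_{\ge i}=I_{\ge i}$, so $u^i=0$. If $G'=I$, then $z=0$. Otherwise (9) applies.

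*Case 3: $i$ is not promoted and $i\in I$.* Again $G_{\ge i}=I_{\ge i}$. Alternative (ii) would make $i$ promoted by (4), so (i) holds. We can thus apply Lemma 3 to the pair $a_i^{-\Delta}(u^i,D^\Delta w^i)$ and the second frame. It shows that
$$\tilde z=u^i-\sum_{k\in G'}w^i_ka_k^\Delta\hat u^k$$
is $i$-good. It remains to treat
$$z-\tilde z=\sum_{k\in G'\setminus\{i\}}w^i_ka_k^\Delta\hat u^k.$$
If $G'>I$, this sum is $i$-good, since (i) gives $|w^i_k|a_k^\Delta\le Ca_i^\Delta$. If $G'=I$, every nonzero term has $k\in I\setminus G$. Such a $k$ is less than $i$ and is promoted by (8). The term is then $k$-good by (9), and hence $i$-good. ∎

*Proof of Proposition 1:* Let $v^{[k]}$ be the part of $v$ at time $k$.

(a) If $B_kv_k=0$, take $v^{[k]}$ as an atom. Otherwise, divide the pair $(v^{[k]},B_kv_k)$ by an entry $\eta$ of $B_kv_k$ of largest modulus. This gives a frame with one pair, time $k+1$, bound $1$, and price $|v_k|_{R_k}/|\eta|$. We obtain an expansion of $v$ with size $1$ and charge at most $E(v)$. Apply Lemma 5 to the $2^n-1$ nonempty labels in increasing order. Afterwards no frame remains, and the size is at most $\ell_n$.

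(b) The inputs $B_k^{-1}e_j$ at time $k$, paired with the $e_j$, form a frame at time $k+1$ with label $[n]$ and price $p_k$. It expresses $v^{[k]}$ at charge at most $\kappa|v_k|_{R_k}$. One application of Lemma 5 with $I=[n]$ completes the proof. ∎

## V. Performance guarantee of the greedy algorithm and its limits

We are now ready to state the main result. Let $\mathcal R=\operatorname{Im}[B,AB,\dots,A^{n-1}B]$ be the reachable subspace. If $A|_{\mathcal R}$ is diagonalizable, its real Jordan form provides a basis matrix $T$ of $\mathcal R$ with $AT=TDU$. Here $D$ is positive and diagonal with nondecreasing entries, and $U$ is orthogonal and commutes with $D$. Let $\chi$ be the condition number of $T^\top QT$.

**Theorem 1.** Let $\Sigma$ be a system as in Section II.

(a) If $A|_{\mathcal R}$ is diagonalizable, then $\rho_{\ell_n}(\Sigma)\ge c(n)/\chi$, where $c(n)>0$ depends only on $n$.

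(b) If $A|_{\mathcal R}$ is not diagonalizable, then $\rho_\ell(\Sigma)=0$ for every $\ell$. This remains true with the budget fixed at any $d\ge n^2(\ell+1)$.

*Proof of Theorem 1(a):* Scale $T$ so that the least eigenvalue of $T^\top QT$ is $1$. Write $B=TB'$ and $\delta_k=TU^k\xi_k$. Then $\xi$ follows the dynamics of Section IV, in dimension at most $n$, with $B_k=U^{-k-1}B'$. Moreover,
$$|\xi_k|^2\le|\delta_k|_Q^2\le\chi|\xi_k|^2.$$

We choose the $c_l$ so that the horizon does not enter the estimates. Split the times after $\min S^*$ into at most $d$ intervals, starting at the times $k+1$ with $k\in S^*$. For an input $u$ supported in $S^*$, the state $\xi$ vanishes before the first interval. On each interval $\mathcal I$, its $i$th entry has the form $z_ia_i^l$. Put
$$s_i=\Bigl(\sum_{l\in\mathcal I}q_la_i^{2l}\Bigr)^{1/2},\qquad c_l=q_l\sum_j\frac{a_j^l}{s_j}\quad(l\in\mathcal I).$$
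Set $c_l=0$ before the first interval and on intervals where $q$ vanishes identically. The term $j=i$ and the Cauchy–Schwarz inequality give
$$s_i\le\sum_{l\in\mathcal I}c_la_i^l\le ns_i.$$

List the numbers $|u_k|_{R_k}$, $k\in S^*$, and the numbers $s_i|z_i|$ for all intervals in one vector. It has at most $(n+1)d$ entries. Its $1$-norm lies between $E(u)/n$ and $E(u)$, and its Euclidean norm lies between $\|u\|/\sqrt\chi$ and $\|u\|$. Hence
$$\|u\|\le\sqrt\chi\,E(u),\qquad E(u)\le n\sqrt{(n+1)d}\,\|u\|.\tag{10}$$
By (10) and Proposition 1(a), the input $v=u^{S^*}$ has a decomposition as in Lemma 1 with $\Lambda=C\sqrt\chi$, where $C$ depends only on $n$. Since $b(v)^2/\|v\|^2=f(S^*)$, the claim follows. ∎

The idea of (b) is that a cheap action along a Jordan chain leaves a velocity behind. Each later action corrects the resulting drift at one checkpoint but creates a drift at the next, so no short list of actions is useful.

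*Proof of Theorem 1(b):* We work in $\mathcal R$. By Remark 1, we may assume that an eigenvalue with a nontrivial Jordan block has modulus $1$. Split $\mathcal R$ into its stable, central, and unstable invariant subspaces.

On the central subspace, write $A=Ue^X$, where $X\neq0$ is nilpotent, $U$ commutes with $X$, and the powers $U^k$, $k\in\mathbb Z$, are bounded. Let $h\in[1,n-1]$ be the largest integer with $X^h\ne0$, and let $Y=X^h/h!$. Choose $g$ with $y=Yg\ne0$, and put $M=(\ell+1)h$.

*The instance.* Let $s$ be a large integer, and shift the time axis so that it starts at $-s-n$. Put
$$\tau_0=-s,\qquad\tau_j=(2j-1)s^2,\qquad l_j=2js^2\qquad(1\le j\le M).$$
Set $q_0=1$ and $q_{l_j}=s^{1-2h}$, and let all other state weights vanish. Set $r_k=s^{2h}$. Choose the initial state so that the free state at time $0$ is $y$. Since $Xy=0$, the free state $U^ky$ is bounded, and $J(\emptyset)=O(1)$.

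Let $O$ be the union of the windows $\{\tau_j-n,\dots,\tau_j-1\}$, $0\le j\le M$. Then $|O|\le n^2(\ell+1)$. The inputs in window $j$ add a vector $w_j$ to the state at time $\tau_j$. Every $w_j\in\mathcal R$ can be produced by inputs of size $O(|w_j|)$.

Suppose that all $w_j=O(s^{-h})$. Denote central components by a superscript $c$, and define
$$\omega_j=s^hYU^{-\tau_j}w_j^c,\qquad P_i(t)=\sum_{j=0}^i(t-\theta_j)^h\omega_j,$$
where $\theta_0=0$ and $\theta_j=2j-1$ for $j\ge1$. From $e^{tX}=t^hY+O(t^{h-1})$, we obtain
$$\delta_0^c=\omega_0+O(1/s),\qquad s^{-h}U^{-l_i}\delta^c_{l_i}=P_i(2i)+O(1/s).\tag{11}$$
Furthermore, any input supported in $O$ with $\|u\|=O(1)$ satisfies
$$w_j=O(s^{-h}),\qquad\delta_{l_i}=O(s^{h-1/2}),\qquad b(u)=-y^\top Q\delta_0+o(1).\tag{12}$$

*The whole set is useful.* Take $w_j=s^{-h}\gamma_jU^{\tau_j}g$, so that $\omega_j=\gamma_jy$. Let $\gamma_0=1$, and choose $\gamma_1,\dots,\gamma_M$ successively so that $P_i(2i)=0$. By (11), $\delta_0\to y$ and $\delta_{l_i}=O(s^{h-1})$. Thus $\|u\|=O(1)$ and $b(u)\to-|y|_Q^2$. By (1), $\liminf_{s\to\infty} f(O)>0$.

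*Small subsets are useless.* Let $\Omega\subseteq O$, possibly depending on $s$, have at most $\ell$ elements, and let $u=u^\Omega$. By (2) and (12), $f(\Omega)\to0$ will follow if $\delta_0\to0$. We have
$$\delta_0=A^sw_0=A^{-l_1}\delta_{l_1}-A^{-\tau_1}w_1.$$
The first expression shows that the stable component tends to zero. The second shows the same for the unstable component.

For the central component, pass to any subsequence on which the $\omega_j$ converge, and use the same symbols for the limits. By (11) and (12), $P_i(2i)=0$ for $1\le i\le M$. This also holds trivially for $i=0$.

At most $\ell$ of the $\omega_j$ are nonzero. Hence $\omega_{i+1}=\dots=\omega_{i+h}=0$ for some $0\le i\le M-h$. Then $P_i$ has the $h+1$ zeros $2i,2i+2,\dots,2(i+h)$, so $P_i\equiv0$.

If $i\ge1$, then $P_{i-1}(t)=-(t-\theta_i)^h\omega_i$ vanishes at $t=2i-2\ne\theta_i$. Therefore $\omega_i=0$ and $P_{i-1}\equiv0$. Descending in this way gives $P_0\equiv0$, that is, $\omega_0=0$. By (11), $\delta^c_0\to0$. Lemma 2 completes the proof. ∎

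For invertible $B$, the critical batch size can be found exactly. If $A$ is diagonalizable, let $V_\sigma$ be the real invariant subspace belonging to its eigenvalues of modulus $\sigma$.

**Theorem 2.** Let $\Sigma$ be a system with $B$ square and invertible. Then
$$\ell^*(\Sigma)=\begin{cases}1&\text{if $A$ is diagonalizable and the $V_\sigma$ are pairwise $Q$-orthogonal,}\\2&\text{if $A$ is diagonalizable and they are not,}\\\infty&\text{if $A$ is not diagonalizable.}\end{cases}$$

*Proof:* The last case is Theorem 1(b). Let $A$ be diagonalizable, and let $C$ denote constants depending only on $\Sigma$. Proposition 1(b) applies with $p_k=C\sqrt{r_k}$. Together with (10) and Lemma 1, it gives $\rho_2(\Sigma)>0$. It remains to decide when $\rho_1(\Sigma)>0$.

*The nonorthogonal case.* Take $y\in V_\sigma$ and $w\in V_{\sigma'}$ with $\sigma<\sigma'$ and $y^\top Qw\ne0$. By Remark 1, we may assume that $\sigma<1<\sigma'$ and that no eigenvalue has modulus $1$. Let $N=2s$, $x_0=A^{-s}y$, $r_k=1$, and $q_s=q_{2s}=1$, with all other $q_k=0$. The free state at time $2s$ tends to zero as $s\to\infty$.

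The inputs given by $Bu_0=A^{1-s}w$ and $Bu_s=-Aw$ are bounded and yield $\delta_s=w$, $\delta_{2s}=0$. Hence $\liminf f(\{0,s\})>0$. Time $s$ alone affects only the terminal state cost, so $f(\{s\})\to0$.

For time $0$ alone, the optimal $u_0$ and $\delta_{2s}$ are bounded by (2). The identity $\delta_s=A^{s-1}Bu_0=A^{-s}\delta_{2s}$ then shows that both the stable and the unstable components of $\delta_s$ tend to zero. Thus $f(\{0\})\to0$, and Lemma 2 gives $\rho_1(\Sigma)=0$.

*The orthogonal case.* Write $x^\sigma$ for the component of $x$ in $V_\sigma$. For all $k\in\mathbb Z$, $|A^kx^\sigma|$ is within a factor $C$ of $\sigma^k|x^\sigma|$. Consider scalar sequences $z$ with $z_0=0$ and $z_{k+1}=z_k$ for $k\notin S^*$. Define
$$b_\sigma(z)=\sum_kq_k\sigma^{2k}z_k,\qquad H_\sigma(z)=\sum_kq_k\sigma^{2k}z_k^2+\sum_kr_k\sigma^{2k}(z_{k+1}-z_k)^2,$$
and $F_\sigma=\max_z(2b_\sigma(z)-H_\sigma(z))$.

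For $u$ supported in $S^*$, the sequence $z_k^\sigma=|A^{-k}\delta_k(u)^\sigma|$ is admissible, and $H_\sigma(z^\sigma)\le C\|u\|^2$. By orthogonality,
$$|b(u)|\le C\sum_\sigma|x_0^\sigma|\,b_\sigma(z^\sigma)\le C\|u\|\sum_\sigma|x_0^\sigma|\sqrt{F_\sigma}.$$
Hence $f(S^*)\le C|x_0^\sigma|^2F_\sigma$ for some $\sigma$, which we now fix.

Let $\zeta$ attain $F_\sigma$, so that $b_\sigma(\zeta)=H_\sigma(\zeta)=F_\sigma$. The sequence $1-\zeta$ is the optimal state of an LQR problem for a scalar integrator. The Riccati feedback multiplies this state by a number in $(0,1]$ at each step, so $\zeta$ is nondecreasing. Put
$$v_k=-(\zeta_{k+1}-\zeta_k)B^{-1}A^{k+1}x_0^\sigma,\qquad\text{so that}\qquad\delta_k(v)=-\zeta_kA^kx_0^\sigma.$$
By orthogonality, $b(v)\ge|x_0^\sigma|^2F_\sigma/C$. Also $\|v\|^2\le C|x_0^\sigma|^2F_\sigma$. Therefore $b(v)^2/\|v\|^2\ge f(S^*)/C$.

The response of each part $v^{[k]}$ at time $l$ is a nonpositive multiple of $A^lx_0^\sigma$. These parts thus have nonnegative inner products, and $\sum_k\|v^{[k]}\|\le\sqrt d\,\|v\|$. Lemma 1 with $\ell=\Lambda=1$ gives $\rho_1(\Sigma)>0$. ∎

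With a single input, much larger batches may be necessary.

**Theorem 3.** For every even $n$, there is a controllable single-input system with orthogonal $A$, $Q=I_n$, and $R=1$ such that $2^{n-1}\le\ell^*(\Sigma)\le\ell_n$.

*Proof:* The upper bound is Theorem 1(a). Let $X$ be block diagonal with blocks $\begin{bmatrix}0&-\omega_i\\\omega_i&0\end{bmatrix}$, where $\omega_1,\dots,\omega_{n/2},\pi$ are rationally independent. Put $A=e^X$ and $B=(1,0,\dots,1,0)^\top$. Then $(A,B)$ is controllable, and $B,XB,\dots,X^{n-1}B$ form a basis.

*The instance.* Let $M=2^{n-1}$ and let $\eta>0$ be small. We use the coordinates $A^{-k}x_k$, which preserve the cost. In them, the input at time $k$ acts along $A^{-k-1}B$. By Kronecker's theorem, we can choose times $k_0<\dots<k_{M-1}$ whose directions are arbitrarily close to $e^{\eta iX}B$, $0\le i<M$. Let $O$ be the set of these times. Since $f$ is continuous in the directions, it suffices to verify (3) for the exact directions.

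Let $2^{\nu(j)}$ be the largest power of two dividing $j$. For $1\le j\le M$, give weight $\eta^{-2\nu(j)}$ to the state at time $k_{j-1}+1$, and weight zero to all other states. Let $r_k=1$ and $x_0=\eta^{n-1}y$, where $y^\top X^pB=0$ for $p<n-1$ and $y^\top X^{n-1}B=(n-1)!$. Then $J(\emptyset)=O(1)$ as $\eta\to0$.

Write $u_i$ for the input at time $k_i$. For bounded $u$, the displacement after the first $j$ inputs is
$$\sum_{p<n}\frac{\eta^p}{p!}m_p(j)X^pB+O(\eta^n),\qquad m_p(j)=\sum_{i<j}i^pu_i.\tag{13}$$
Consequently, $b(u)=-m_{n-1}(M)+O(\eta)$.

*The whole set is useful.* Let $t_i=\pm1$ be the Prouhet–Thue–Morse signs [18], defined by $\sum_{i<2^p}t_iz^i=\prod_{k<p}(1-z^{2^k})$. This polynomial has a zero of order exactly $p$ at $1$. Hence $\sum_{i<2^p}t_i(i+c)^{p'}$ vanishes for $p'<p$, and for $p'=p$ it is a nonzero number independent of $c$.

On each dyadic block of length $2^p$, the sequence $t$ equals $\pm(t_0,\dots,t_{2^p-1})$. For $u=t$, we therefore have $m_p(j)=0$ for $p<\nu(j)$, and $m_{n-1}(M)\ne0$. By (13), $\|u\|=O(1)$, so $\liminf_{\eta\to0}f(O)>0$.

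*Proper subsets are useless.* Let $\Omega\subsetneq O$, and let $\bar u$ be a limit point of $u^\Omega$. By (2) and (13), $\bar u$ satisfies $m_p(j)=0$ for $p<\nu(j)$. Thus its moments of order less than $p$ vanish on every dyadic block of length $2^p$.

We claim that $\bar u$ is a multiple of $(t_0,\dots,t_{2^p-1})$ on each such block. This is trivial for $p=0$. On a block of length $2^{p+1}$, the vanishing of the $p$th moment forces opposite multiples on the two halves, which is the induction step.

Hence $\bar u$ is a multiple of $t$. It has a zero entry, so $\bar u=0$ and $f(\Omega)\to0$. Lemma 2 gives $\rho_\ell(\Sigma)=0$ for all $\ell<M$. ∎

Finally, the algorithm of [1] has no uniform guarantee on typical plants.

**Corollary 1.** Fix $n\ge3$, $1\le m\le n$, and $Q,R\succ0$. For almost every $(A,B)$, it holds that $2\le\ell^*(\Sigma)\le\ell_n$.

*Proof:* Almost every $A$ is invertible and diagonalizable, which gives the upper bound.

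Let $m=n$. Almost every $A$ has at least two eigenvalue moduli. The matrices with a $Q$-orthogonal invariant splitting of dimensions $k$ and $n-k$ form a set of dimension at most $n^2-k(n-k)$. Theorem 2 thus gives $\ell^*=2$ almost everywhere.

Let $m<n$. For almost every $(A,B)$, the subspaces $A^k\operatorname{Im}B$ are pairwise distinct. By compactness, two of them, say $V$ and $V'$, can be chosen arbitrarily close. Weight only the terminal state, and let $A^Nx_0$ be a $Q$-unit vector in $V+V'$ that is $Q$-orthogonal to $V$. As $r_k\to0$, the two corresponding times together remove the whole cost, while each alone removes an arbitrarily small fraction. Lemma 2 applies. ∎

## VI. Examples and comparison with the existing results

### A. The plants simulated by Nishida and Okano

The first example in [1] has $B=0.1I_5$, and $A$ is a Jordan block with eigenvalue $1.1$. By Theorem 2, $\ell^*=\infty$. The good behavior observed there for constant weights therefore does not extend to all weights, whatever the batch size.

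The second example has diagonal $A$, with $B$, $Q_k$, and $R_k$ proportional to the identity. Here $\ell^*=1$ whenever $A$ is invertible, regardless of stability. This property is fragile. For
$$A=\begin{bmatrix}1&\varepsilon\\0&1/2\end{bmatrix},\qquad B=Q=R=I_2,$$
we have $\ell^*=1$ at $\varepsilon=0$ and $\ell^*=2$ for every $\varepsilon\ne0$.

### B. Comparison with the existing guarantee

In the notation of [1], the factor in its Corollary 1 is at most
$$\left(\frac{\lambda_1[I_{Nn}+K(\{N-1\})]}{\lambda_1[I_{Nn}+K(\mathcal T)]}\right)^2 .$$
For constant weights and an unstable reachable mode, this decays exponentially in $N$. For the plants in the first case of Theorem 2, the factor can be replaced by a constant. For the other plants with invertible $A$ and $B$, every valid guarantee for that algorithm must be arbitrarily small on some instances.

The experiments in [1] relate the bound to the spectral norm of $A$. By Remark 1, the uniform guarantee is unchanged when $A$ is rescaled, so it is not governed by this norm.

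## VII. Conclusion

In this paper, we have studied uniform greedy guarantees for the sparsity-constrained LQR problem, with invertible $A$ and weights that are time-varying multiples of fixed positive definite matrices. Such a guarantee exists for some batch size exactly when the reachable dynamics are diagonalizable. For invertible $B$, we have determined the critical batch size.

The constant $c(n)$ has not been optimized, and the batch size $\ell_n$ is too large for practical use. For even $n$, the largest finite critical batch size lies between $2^{n-1}$ and $2^{2^n-1}$, and we have not closed this gap. Our lower bounds concern batch greedy algorithms under time-varying weights, and they do not assert computational hardness.
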